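\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\um}{\underline{m}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Whether a Wide Neural Network is Linear on All Inputs\\ is Decided by the Ratios of its Widths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A randomly initialized wide neural network is nearly linear in its parameters, and Liu, Zhu and Belkin traced this to the absence of dominating neurons. For deep networks, their statement concerns an input fixed before the weights are drawn. Does it hold for all inputs at once? For bounded smooth activations, fixed depth and arbitrary large widths, we determine the largest Hessian norm over all inputs up to constant factors. It vanishes if and only if each hidden layer is much wider than the next layer or than some earlier layer, the input included. Steep pyramids are therefore linear on all inputs in every dimension $d$, while deep networks of constant width $m$ are so only when $d=o(m)$. For $d\gtrsim m$ we find what replaces linearity. At each input the network is close to a narrow network of about half the depth, and every such narrow network with small enough weights occurs at some input.
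\end{abstract}

\section{Introduction}

Gradient descent on a wide neural network behaves much like gradient descent on a linear model \citep{jacot,lee}. The reason is the \emph{transition to linearity} of \citet{liu20}. Write
\[
f(\theta;x)=\underbrace{f(\theta_0;x)+\nabla f(\theta_0;x)^T(\theta-\theta_0)}_{f_{\rm lin}(\theta;x)}+\tfrac12(\theta-\theta_0)^TH(\xi;x)(\theta-\theta_0),
\]
where $\theta_0$ is the Gaussian initialization and $\xi$ lies between $\theta_0$ and $\theta$. At width $m$, the Hessian $H$ has norm $\tilde O(m^{-1/2})$ in any ball of fixed radius around $\theta_0$. \citet{liu22} gave a structural explanation. Each neuron is an \emph{assembly} of the neurons below it, and an assembly is nearly linear when it has many sub-models and none of them dominates.

The two settings of that paper differ in a quantifier. For independent sub-models, as in a network with one hidden layer, the bound holds for every input. For deep networks the input is fixed first, and the widths go to infinity one after another. Now, the weight that a deep network places on a neuron of a lower layer is a derivative, which depends on the input. Can an input turn a weak sub-model into a dominating one? If so, which networks are immune, and what do the others look like?

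Let $m_0=d,m_1,\dots,m_{L-1},m_L=1$ be the layer sizes. In Section~\ref{sec:deep} we show that both the Hessian norm and the linearization error, maximized over all inputs, have exactly the order
\begin{equation}\label{eq:gamma}
\Gamma:=\max_{1\le l\le L-1}\sqrt{\frac{\min(m_0,m_1,\dots,m_{l+1})+\log m_l}{m_l}}.
\end{equation}
No relation between the widths is assumed, and no logarithm is lost. In the sequential regime $m_1\gg m_2\gg\cdots$ of \citet{liu22}, linearity thus holds on all inputs, whatever the dimension. For equal widths and $L\ge3$ it requires $m\gg d$. In particular, widening a layer can destroy linearity.

Section~\ref{sec:narrow} treats equal widths with $d\gtrsim m$. There an input can couple individual neurons strongly, provided they are at least two layers apart. The squares of the strong couplings have a bounded sum. Conversely, every sparse pattern with a small enough sum is produced by some input. As a consequence, each neuron below the last hidden layer is the only dominating neuron on some input, and training on a single example can change the Neural Tangent Kernel (NTK) by a constant.

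The lower bounds rest on a vector-valued form of Sudakov's minoration, which we prove in Section~\ref{sec:step} by a knockout tournament. Before that, we compare our results with the closest earlier work.

\paragraph{Hessian bounds.} The bound of \citet{liu20} was extended to acyclic graphs with polynomially related in-degrees by \citet{zhu}, and its dependence on depth and radius was improved by \citet{banerjee}. These results concern inputs chosen in advance. \citet{bowman} point out that a bound uniform over inputs was not available, and work around it. \citet{buchanan} control the NTK of ReLU networks uniformly over low-dimensional manifolds. We know of no earlier necessary and sufficient condition for linearity on all inputs.

\paragraph{Adversarial examples.} In random networks, a small change of the input can flip the sign of the output \citep{bartlett,montanari}. This already happens with one hidden layer, where linearity in the parameters holds on all inputs. The idea that the narrowest earlier layer limits the complexity of the set of activations appears in \citet{bartlett}. \citet{ghorbani} observed experimentally that input perturbations can rearrange gradient-based importance scores.

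\paragraph{Reprogramming and lottery tickets.} Adversarial reprogramming uses the input to make a network solve a new task \citep{elsayed,englert}. We instead use the input to prescribe the network as a function of its \emph{parameters}. The factor two in depth recalls the strong lottery ticket theorem of \citet{malach}, in which the sub-network is selected by pruning. Here nothing is pruned.

\paragraph{Notation.} $\|\cdot\|$ is the Euclidean or spectral norm, and $B(\theta_0,R)$ is a closed ball. The entrywise product is $\odot$, and scalar functions and powers act entrywise. The vector $g$ is standard Gaussian. For $T\subset\R^n$ let
\[
r(T)=\sup_{t\in T}\|t\|,\qquad \omega(T)=\E\sup_{t\in T}|\ip gt|\le\sqrt n\,r(T).
\]
A list of vectors is \emph{$\lambda$-conditioned} if its Gram matrix has all eigenvalues in $[\lambda,1/\lambda]$. Positive constants $c,C$ may change from line to line and never depend on $d$ or the widths. For a random $Z\ge0$ and a number $b$, we write $Z\preceq b$ if $(\E Z^q)^{1/q}\le C_qb$ for all $q\ge1$. Such bounds can be added and multiplied. If $Z\preceq Z'$ holds conditionally on variables that determine $Z'$, and $Z'\preceq b$, then $Z\preceq b$.

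\section{One Assembling Step on Many Inputs}\label{sec:step}

We begin with a single layer. Throughout this section, $W$ is a matrix with $m$ rows and independent standard Gaussian entries.

\begin{assumption}[Activation]\label{as:sigma}
The function $\sigma\in C^3(\R)$ is not constant, and $\sigma,\sigma',\sigma'',\sigma'''$ are bounded.
\end{assumption}

This covers tanh and the sigmoid. Note that $\sigma'$ cannot be constant either.

\paragraph{How much an input can do.} Standard Gaussian comparison (see Appendix~\ref{app:width}) gives, for $q\in\{2,4\}$ and $h\in\R^m$,
\begin{equation}\label{eq:chevet}
\sup_{t\in T}\|Wt\|_q\preceq\omega(T)+m^{1/q}r(T),\qquad
\sup_{t\in T}\|h\odot Wt\|\preceq\|h\|_\infty\,\omega(T)+\|h\|\,r(T).
\end{equation}
The next lemma, proved in the same appendix, controls the sets that appear when a layer is differentiated up to twice.

\begin{lemma}[Gaussian width of a layer]\label{lem:width}
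Let $\phi$ be bounded and Lipschitz, let $b\ge0$, and let $A,P$ be bounded sets. Put
\[
Y_k=\{\phi(Wa+v)\odot(Wp)^k:\ a\in A,\ p\in P,\ \|v\|\le b\}.
\]
If $n\ge\max(1,\omega(A)^2)$ and $\tau=r(P)+\omega(P)/\sqrt n$, then, with constants depending on $\phi$ and $b$,
\[
\omega(Y_0)\preceq\sqrt{mn},\qquad \omega(Y_1)\preceq\tau\sqrt{mn},\qquad
\omega(Y_2)\preceq\tau^2\big(\sqrt{mn}+n\sqrt{\log(em)}\big).
\]
\end{lemma}

\paragraph{How much an input can be made to do.} By Sudakov's minoration, one of $2^N$ well-separated Gaussian variables has size of order $\sqrt N$. We need to prescribe several coordinates accurately while keeping all others small, using information about pairs only.

\begin{lemma}[Steering]\label{lem:steer}
For each $\lambda\in(0,1]$ there are $c_1,C_1>0$ with the following property. Let $1\le s\le N$ and $n\le N^2$ be integers, and let $(X_t)_{t\in T}$ be jointly Gaussian centered vectors in $\R^n$, with $|T|\ge2^N$. Suppose that for all $t\ne t'$ and every set $E$ of at most $3s$ coordinates, the covariance of $(X_t|_E,X_{t'}|_E)$ has its eigenvalues in $[\lambda,1/\lambda]$. Let $I$ be a set of at most $s$ coordinates, and let $y\in\R^I$ satisfy $\|y\|\le c_1\sqrt N$. With probability at least $1-2e^{-s}$, some $t\in T$ satisfies
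\[
\|X_t|_I-y\|\le\frac{C_1s}{\sqrt N},\qquad
\|X_t|_{I^c}\|_\infty\le C_1\Big(\sqrt{N/s+\log N}+\frac{s}{\sqrt N}\Big).
\]
\end{lemma}

\begin{proof}
We may assume that $|T|=2^N$ and $X=N^{-1/2}(\xi^1+\dots+\xi^N)$, where the $\xi^k$ are independent copies of the whole process. Put $Y^k=\xi^1+\dots+\xi^k$ and $b=C\sqrt{N(N/s+\log N)}$. Let $V$ be the Euclidean distance to the box
\[
\{Y\in\R^n:\ Y|_I=\sqrt N y,\ \|Y|_{I^c}\|_\infty\le2b\}.
\]
It suffices to find $t$ with $V(Y^N_t)\le Cs$.

Let $\cG_k$ be the event that, for all $k'\le k$ and all $t$, we have $\|\xi^{k'}_t\|_\infty\le b$ and fewer than $s$ coordinates of $Y^{k'}_t$ exceed $b$ in absolute value. Since $\Pr(\chi_s^2>u)\le2^{s/2}e^{-u/4}$,
\[
\Pr(\cG_N^c)\le N2^N\big(2ne^{-\lambda b^2/2}+n^s2^{s/2}e^{-\lambda sb^2/(4N)}\big)\le e^{-N}
\]
when the constant in $b$ is large enough.

Run a knockout tournament on $T$ with a fixed bracket. In round $k$, each match is won by the player with the smaller value of $V(Y^k_t)$, with ties broken by a fixed rule. We track an exponential potential, as is common in drift analysis and online balancing \citep{hajek,bansal}.

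Condition on the first $k-1$ rounds and assume $\cG_{k-1}$. Consider a match between players at positions $Y,Y'$ with values $v,v'$, and let $v^+$ be the new value of the winner. Let $E$ consist of $I$ and the coordinates at which $|Y|$ or $|Y'|$ exceeds $b$, so that $|E|\le3s$. Let $\xi,\xi'$ be the two new increments, with the coordinates outside $E$ set to zero. On $\cG_k$ those coordinates of both positions stay in $[-2b,2b]$, and therefore
\[
v^+=\min\big(V(Y+\xi),V(Y'+\xi')\big).
\]

Put $v_0=C's$, and suppose first that $v,v'\ge v_0$. The vector from the nearest point of the box to $Y$ is $vu$, with $u$ a unit vector supported in $E$. Hence
\[
V(Y+\xi)\le\|vu+\xi\|\le v+G+\|\xi\|^2/(2v_0),\qquad G=\ip u\xi,
\]
and likewise for $Y'$. On $\cG_k$ we obtain $v^+\le(v+v')/2+Z$, where
\[
Z=\frac{G+G'}2-\frac12\min\big(1,|v-v'+G-G'|\big)+\frac{\|\xi\|^2+\|\xi'\|^2}{2v_0}.
\]
The Gaussian variable $G-G'$ has variance at least $2\lambda$. So the minimum has expectation at least $8c_1$, for some $c_1>0$ depending only on $\lambda$. The last term is stochastically dominated by $\chi^2_{6s}/(2\lambda C's)$. For large $C'$ it follows that $\E Z\le-2c_1$ and $\E e^{|Z|}\le C$. For a small $\beta=\beta(\lambda)>0$ we then have
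\[
\E e^{\beta Z}\le1-2c_1\beta+C\beta^2\le e^{-c_1\beta}.
\]
If instead $\min(v,v')<v_0$, then $v^+\le v_0+\|(\xi,\xi')\|$ on $\cG_k$. In both cases, conditionally,
\[
\E\big[e^{\beta v^+}\mathbf 1_{\cG_k}\big]\le e^{-c_1\beta}\,\frac{e^{\beta v}+e^{\beta v'}}2+e^{Cs}.
\]

Let $\Psi_k$ be the expectation of $\mathbf 1_{\cG_k}$ times the average of $e^{\beta V(Y_t^k)}$ over the survivors of round $k$. Then $\Psi_k\le e^{-c_1\beta}\Psi_{k-1}+e^{Cs}$ and $\Psi_0=e^{\beta\sqrt N\|y\|}\le e^{c_1\beta N}$. Thus $\Psi_N\le e^{Cs}$. By Markov's inequality the champion has $V\le Cs$, except with probability $e^{-s}+e^{-N}$.
\end{proof}

\begin{remark}\label{rem:groups}
Suppose $T$ contains several disjoint groups of size $2^N$, each with its own target. By Markov's inequality, at least half of the groups contain a successful index with probability at least $1-4e^{-s}$. For scalar processes we always take $s=\lceil N^{1/4}\rceil$, so that both the error and the failure probability tend to zero as $N\to\infty$.
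\end{remark}

\paragraph{Keeping inputs apart.} The hypothesis of Lemma~\ref{lem:steer} passes from one layer to the next. The proof is in Appendix~\ref{app:cond}.

\begin{lemma}[Conditioning]\label{lem:cond}
For each $\lambda\in(0,1]$ there are $\lambda',c,C>0$, depending on $\lambda$ and $\sigma$, with the following property. Let the list $a,a',(p_j,p_j')_{j\in\cN_1},(p_j)_{j\in\cN_2}$ be $\lambda$-conditioned, and put $p_j'=p_j$ for $j\in\cN_2$. Let $\cN_3\subset\{1,\dots,m\}$ and $|\cN_1|+|\cN_2|+|\cN_3|\le cm$. With probability at least $1-Ce^{-cm}$, the vectors
\[
\frac{\sigma(Wa)}{\sqrt m},\quad\frac{\sigma(Wa')}{\sqrt m},\quad
\frac{\sigma'(Wa)\odot Wp_j}{\sqrt m},\quad\frac{\sigma'(Wa')\odot Wp_j'}{\sqrt m}\qquad(j\in\cN_1\cup\cN_2),
\]
together with the coordinate vectors $(e_i)_{i\in\cN_3}$, form a $\lambda'$-conditioned list. The same holds with $a'$ and all $p_j'$ left out.
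\end{lemma}

\section{Deep Neural Networks on All Inputs}\label{sec:deep}

\paragraph{Setup.} Fix $L\ge2$. The network is
\[
\alpha^{(0)}=x,\qquad a^{(l)}=\frac{\alpha^{(l)}}{\sqrt{m_l}},\qquad z^{(l)}=W^{(l)}a^{(l-1)},\qquad\alpha^{(l)}=\sigma(z^{(l)}),\qquad f=z^{(L)}.
\]
Its parameters $\theta=(W^{(1)},\dots,W^{(L)})$ are initialized at $\theta_0$ with independent standard Gaussian entries. We write
\[
D_l=\min(m_0,\dots,m_l),\qquad\mu_l=\min(m_1,\dots,m_l),\qquad\um=\mu_{L-1}.
\]

\begin{assumption}[Input domain]\label{as:input}
The domain $\cX$ lies in $\{\|x\|\le\sqrt d\}$. For a constant $\kappa\in(0,1)$, it contains a set $T_*$ of $\lfloor2^{\kappa d}\rfloor$ points such that any one or two of the vectors $x/\sqrt d$, $x\in T_*$, form a $\kappa$-conditioned list.
\end{assumption}

\begin{remark}
Only the lower bounds use $T_*$. By choosing nearly orthogonal sign vectors at random, one sees that the assumption holds for the ball, the sphere and $\{\pm1\}^d$. It also holds, with $\kappa=\kappa(\epsilon)$, for the points of $[-1,1]^d$ within $\ell_\infty$-distance $\epsilon$ of any given point of that cube. The inputs we construct can thus be small perturbations of a given image.
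\end{remark}

From now on both assumptions are in force, and constants may depend on $\sigma,L,\kappa$ and a fixed radius $R>0$.

\begin{thm}[Linearity on all inputs]\label{thm:main}
For every $\delta\in(0,1)$ there are $c,C,m_*>0$ such that, if $\um\ge m_*$, then with probability at least $1-\delta$ each of
\[
\sup_{x\in\cX}\|H(\theta_0;x)\|,\qquad
\sup_{x\in\cX}\sup_{\theta\in B(\theta_0,R)}\|H(\theta;x)\|,\qquad
\sup_{x\in\cX}\sup_{\theta\in B(\theta_0,R)}|f(\theta;x)-f_{\rm lin}(\theta;x)|
\]
lies in $[c\Gamma,C\Gamma]$, where $\Gamma$ is given by Eq.~\eqref{eq:gamma}.
\end{thm}

\begin{corollary}
Along a sequence of networks of depth $L$ with $\um\to\infty$, the linearization error on $\cX\times B(\theta_0,R)$ tends to zero in probability if and only if $D_{l+1}/m_l\to0$ for every $1\le l\le L-2$.
\end{corollary}

\paragraph{Examples.} For $L=2$ the condition is empty. For $L\ge3$ and equal widths, $\Gamma^2=(\min(d,m)+\log m)/m$. For $L=3$ and $d=m_1=m$, the network is linear on all inputs if $m_2=\sqrt m$, and is not if $m_2=m$. More generally, if $d\ge m_1$ and $\Gamma<1$, then $m_{l+1}\le\Gamma^2m_l$ for all $l\ge1$, so that $\Gamma\ge m_1^{-1/(2L-2)}$. Geometrically decreasing widths attain this rate up to a logarithm.

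\paragraph{Overview of the method.} Back-propagated quantities depend on all the weights, which makes them hard to control over many inputs. Both halves of the proof therefore differentiate forward, so that each weight matrix is independent of the vectors it acts on. For the upper bound we follow the Gaussian widths of the sets of all derivatives. For the lower bound we start with exponentially many inputs and discard some of them at each layer.

\subsection{Upper bound: from layer $l-1$ to layer $l$}

For later use we enlarge $\theta$ by offsets $\beta^{(l)}\in\R^{m_l}$, initialized at zero, and set $\alpha^{(l)}=\sigma(z^{(l)})+\beta^{(l)}$ in the hidden layers. The original Hessian is a submatrix of the enlarged one. The following proposition therefore gives all the upper bounds in Theorem~\ref{thm:main}.

\begin{prop}\label{prop:upper}
For the enlarged network and any widths, $\sup_{x\in\cX}\sup_{\theta\in B(\theta_0,R)}\|H(\theta;x)\|\preceq\Gamma$.
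\end{prop}

\begin{proof}
Dots denote derivatives with respect to $\theta$ in a direction $u$. Let $A_l,P_l,Q_l$ be the sets of values of $a^{(l)},\dot a^{(l)},\ddot a^{(l)}$ over all $x\in\cX$, $\theta\in B(\theta_0,R)$ and $\|u\|\le1$. They depend only on $W_0^{(1)},\dots,W_0^{(l)}$, and $r(A_l)\le C$. We show by induction that, for $1\le l\le L-1$,
\begin{equation}\label{eq:hyp}
\omega(A_l)\preceq\sqrt{D_l},\qquad
\omega(P_l)+\sqrt{\mu_l}\,r(P_l)\preceq1,\qquad
\omega(Q_l)+\sqrt{D_{l+1}}\,r(Q_l)\preceq\Gamma.
\end{equation}
At the input, $\omega(A_0)\le\sqrt{D_0}$ and $P_0=Q_0=\{0\}$. So for $l=1$ all terms below that contain $p$, $q$ or $\mu$ are absent.

Write $m=m_l$, $\mu=\mu_{l-1}$ and $W=W_0^{(l)}$. For $l\ge2$ we have $D_{l-1}\le\mu$ and $\mu^{-1/2}\le\Gamma$. Let $a,p,q$ stand for $a^{(l-1)}$ and its two derivatives. Let $\Delta=W^{(l)}-W$, and let $U$ be the corresponding block of $u$. Then
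\begin{equation}\label{eq:z}
z=Wa+v,\qquad\dot z=Wp+v',\qquad\ddot z=Wq+v'',
\end{equation}
where $v=\Delta a$, $v'=\Delta p+Ua$ and $v''=\Delta q+2Up$. Thus $\|v\|\le C$, $\sup\|v'\|\preceq1$ and $\sup\|v''\|\preceq\Gamma$. Moreover,
\begin{equation}\label{eq:a}
a^{(l)}=\frac{\sigma(z)+\beta^{(l)}}{\sqrt m},\qquad
\dot a^{(l)}=\frac{\sigma'(z)\odot\dot z+\dot\beta^{(l)}}{\sqrt m},\qquad
\ddot a^{(l)}=\frac{\sigma'(z)\odot\ddot z+\sigma''(z)\odot\dot z^2}{\sqrt m}.
\end{equation}
Both $r$ and $\omega$ are subadditive, so we bound them for the set of values of each term. We apply Lemma~\ref{lem:width} and Eq.~\eqref{eq:chevet} conditionally on the earlier layers.

\emph{The set $A_l$.} Lemma~\ref{lem:width} with $n=D_{l-1}+\omega(A_{l-1})^2\preceq D_{l-1}$ gives $\omega(A_l)\preceq\sqrt{D_{l-1}}$. We also have $\omega(A_l)\le C\sqrt m$.

\emph{The set $P_l$.} By Eq.~\eqref{eq:chevet}, $r(P_l)\preceq\mu^{-1/2}+m^{-1/2}$. The terms with $v'$ and $\dot\beta^{(l)}$ have radius $\preceq m^{-1/2}$, hence width $\preceq1$. By Lemma~\ref{lem:width} with the same $n$, the term with $Wp$ has width $\preceq1+\sqrt{D_{l-1}/\mu}\le2$.

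\emph{The transported part of $Q_l$.} By Eq.~\eqref{eq:chevet}, the term $m^{-1/2}\sigma'(z)\odot\ddot z$ has radius $\preceq\Gamma/\sqrt{D_l}$. If $D_l=m$, its width is consequently $\preceq\Gamma$. Otherwise $D_l=D_{l-1}$. Then Lemma~\ref{lem:width} with the same $n$ gives width $\preceq\Gamma$ for the part with $Wq$, and the part with $v''$ has width at most $C\sup\|v''\|\preceq\Gamma$. Since $D_{l+1}\le D_l$, this term obeys Eq.~\eqref{eq:hyp}.

\emph{The new part of $Q_l$.} The term $m^{-1/2}\sigma''(z)\odot\dot z^2$ has radius at most
\[
Cm^{-1/2}\sup\|Wp+v'\|_4^2\preceq m^{-1/2}+\mu^{-1}.
\]
After multiplication by $\sqrt{D_{l+1}}$, the right side is at most $\sqrt{D_{l+1}/m}+\mu^{-1/2}\le2\Gamma$. This is where the ratio of widths enters.

For its width, expand the square. Apply Lemma~\ref{lem:width} to the part with $(Wp)^2$, now with $n=\mu+\omega(A_{l-1})^2$, so that $n\preceq\mu$ and $\tau\preceq\mu^{-1/2}$. This part has width $\preceq\mu^{-1/2}+\sqrt{\log(em)/m}\le2\Gamma$. The inner product of $g$ with the other two parts is at most
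\[
Cm^{-1/2}\big(\|v'\|\,\|g\odot Wp\|+\|g\|_\infty\|v'\|^2\big)
\]
in absolute value. By Eq.~\eqref{eq:chevet}, its supremum obeys the same bound. This proves Eq.~\eqref{eq:hyp}.

At the output, Eq.~\eqref{eq:z} reads $\ddot f=W_0^{(L)}q+v''$. Eq.~\eqref{eq:chevet} with $m=1$ gives $\sup|\ddot f|\preceq\Gamma$.
\end{proof}

\subsection{Lower bound: making one neuron strong}

Unless another argument is shown, quantities are now evaluated at $\theta_0$. A single index $i$ denotes a neuron of any layer, with pre-activation $z_i$ and incoming weights $w_i$. The output neuron is $o$. The \emph{coupling} of a hidden neuron $j$ to a neuron $i$ is the total derivative
\[
J_{ij}(x)=\partial z_i/\partial\alpha_j,
\]
which is zero unless $i$ lies in a later layer. For $j$ in layer $l$, define
\[
p_j^{(l)}=e_j,\qquad p_j^{(k)}=m_k^{-1/2}\sigma'(z^{(k)})\odot W^{(k)}p_j^{(k-1)}\quad(l<k<L).
\]
By the chain rule, $\sqrt{m_l}\,J_{ij}=\ip{w_i}{p_j^{(k-1)}}$ for $i$ in layer $k>l$.

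Let $x\ne x'$ belong to $T_*$, and let $\cN$ be a set of at most $c\mu_k$ hidden neurons below layer $k$. Apply Lemma~\ref{lem:cond} to layers $1,\dots,k$ in turn, taking for $\cN_3$, $\cN_2$ and $\cN_1$ the parts of $\cN$ in the current, previous and earlier layers. We find a constant $\lambda$ such that, with probability at least $1-Ce^{-c\mu_k}$,
\begin{equation}\label{eq:cond}
a^{(k)}(x),\ a^{(k)}(x'),\ \big(p_j^{(k)}(x),p_j^{(k)}(x')\big)_{j\in\cN}\quad\text{is $\lambda$-conditioned}.
\end{equation}
The same holds for a single input. For $k=0$ it is Assumption~\ref{as:input}.

\begin{prop}\label{prop:lower}
There is $c_2>0$ such that the following holds for every open interval $\mathcal I\ne\emptyset$. With probability tending to one as $\um\to\infty$, uniformly in $d$ and the other widths, there are $x\in\cX$ and a neuron $j$ in some hidden layer $l$ with
\[
z_j(x)\in\mathcal I,\qquad\|a^{(l-1)}(x)\|\ge c_2,\qquad J_{oj}(x)\ge c_2\Gamma.
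\]
\end{prop}

\begin{proof}
Each of the boundedly many steps below succeeds with probability tending to one. The interval $\mathcal I$ affects only the speed of this convergence. We have $\Gamma\le\Gamma_1+\Gamma_2$, where $\Gamma_1^2=\max_lD_{l+1}/m_l$ and $\Gamma_2^2=\log\um/\um$.

\emph{Case 1: $\Gamma_1\le\Gamma_2$.} Fix $x\in T_*$ and a hidden layer $l$ of width $\um$. By Eq.~\eqref{eq:cond}, $c\le\|a^{(l-1)}\|\le C$. Given the earlier layers, the pre-activations of layer $l$ are independent Gaussians, so at least $\sqrt{\um}$ of them lie in $\mathcal I$. By Eq.~\eqref{eq:cond} and a union bound, all pairs $p_j^{(L-1)},p_{j'}^{(L-1)}$ from layer $l$ are $\lambda$-conditioned. (If $l=L-1$, they are coordinate vectors.) Apply Lemma~\ref{lem:steer} to $X_j=\ip{w_o}{p_j^{(L-1)}}$, indexed by the neurons with $z_j\in\mathcal I$, with target $c_1\sqrt N$. Some $j$ has $\sqrt{\um}\,J_{oj}\ge c\sqrt{\log\um}$.

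\emph{Case 2: $\Gamma_1>\Gamma_2$.} Let $l$ attain $\Gamma_1$ and put $D=D_{l+1}$. Then $D>\log\um$, so $l\le L-2$. Fix a neuron $j$ in layer $l$ and write $p^{(k)}=p_j^{(k)}$.

For $k=l+1,\dots,L-1$ we construct numbers $\tau_k>0$, integers $N_k\to\infty$ with $\tau_k^2N_k\ge cD$, and a set $T_k$ of $4^{N_k}$ inputs determined by the first $k$ layers. Every $x\in T_k$ will satisfy the first two requirements of the proposition. Moreover, for all $x\ne x'$ in $T_k$, the list
\begin{equation}\label{eq:inv}
a^{(k)}(x),\quad a^{(k)}(x'),\quad p^{(k)}(x)/\tau_k,\quad p^{(k)}(x')/\tau_k
\end{equation}
will be $\lambda_k$-conditioned, with $\lambda_k\ge c$.

To start, take $4^N$ fixed points of $T_*$, with $N=\lfloor cD\rfloor$. For small $c$, a union bound gives Eq.~\eqref{eq:cond} for all pairs, both at layer $l-1$ and at layer $l+1$ with $\cN=\{j\}$. Split the points into $2^N$ groups, and steer $z_j(x)=\ip{w_j}{a^{(l-1)}(x)}$ to a point of $\mathcal I$ by Remark~\ref{rem:groups}. This gives $T_{l+1}$, with $N_{l+1}=\lfloor(N-1)/2\rfloor$ and $\tau_{l+1}=1$.

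To pass from $k$ to $k+1\le L-1$, condition on the first $k$ layers and write $m=m_{k+1}$, $W=W^{(k+1)}$, $N=N_k$. Let $\epsilon>0$ be a small constant depending on $\lambda_k$ and $\sigma$.

If $m\ge\epsilon N$, keep $4^{N_{k+1}}$ of the inputs, with $N_{k+1}=\lfloor c\epsilon N\rfloor$, and put $\tau_{k+1}=\tau_k$. Lemma~\ref{lem:cond} and a union bound give the claim.

If $m<\epsilon N$, we trade the number of inputs for the size of the derivative. Fix an interval $[-\ell,\ell]$ on which $\sigma$ is not constant, and put $N_{k+1}=\lfloor cm\rfloor$. There are $2\cdot4^{N_{k+1}}$ pairs $(\zeta_b,v_b)\in[-\ell,\ell]^m\times\{\pm1\}^m$ such that, for $b\ne b'$, the list
\begin{equation}\label{eq:code}
\frac{\sigma(\zeta_b)}{\sqrt m},\quad\frac{\sigma(\zeta_{b'})}{\sqrt m},\quad
\frac{\sigma'(\zeta_b)\odot v_b}{\sqrt m},\quad\frac{\sigma'(\zeta_{b'})\odot v_{b'}}{\sqrt m}
\end{equation}
is $\lambda_*$-conditioned, where $c$ and $\lambda_*$ depend only on $\sigma$. Indeed, for independent uniform entries the expected Gram matrix is a fixed positive definite matrix, and Hoeffding's inequality with a union bound applies.

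Assign to each $b$ its own group of $2^N$ inputs. Apply Remark~\ref{rem:groups}, with $s=n=2m$, to
\[
X_x=\big(Wa^{(k)}(x),\,Wp^{(k)}(x)/\tau_k\big)\quad\text{with targets}\quad(\zeta_b,hv_b),\qquad h=\tfrac12c_1\sqrt{N/m}.
\]
For small $\epsilon$ we have $h\ge1$, and the targets have norm at most $c_1\sqrt N$. The error is at most $2C_1\sqrt{\epsilon m}$. Form $T_{k+1}$ from one successful input in each of half of the groups, and put $\tau_{k+1}=h\tau_k$. At layer $k+1$, the vectors in Eq.~\eqref{eq:inv} are within $C\sqrt\epsilon$ of those in Eq.~\eqref{eq:code}. They are therefore $\lambda_*/2$-conditioned for small $\epsilon$. Also $\tau_{k+1}^2N_{k+1}\ge c\tau_k^2N_k$, which completes the construction.

Finally, steer $\ip{w_o}{p^{(L-1)}(x)}/\tau_{L-1}$ to $c_1\sqrt{N_{L-1}}$. Some $x\in T_{L-1}$ has $\sqrt{m_l}\,J_{oj}(x)\ge c\tau_{L-1}\sqrt{N_{L-1}}\ge c\sqrt D$.
\end{proof}

\paragraph{Concluding the proof of Theorem~\ref{thm:main}.} Let $\Phi_{x,j}(b)$ be the output when $b$ is added to $\alpha_j$. By Proposition~\ref{prop:upper} with $R=1$, with probability at least $1-\delta/2$ we have $|\Phi_{x,j}''|\le C_\delta\Gamma$ on $[-1,1]$ for all $x$ and $j$.

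There is a point $\zeta$ with $c_2|\sigma''(\zeta)|>4C_\delta\sigma'(\zeta)^2$. Otherwise $|\sigma''|\le C\sigma'^2\le C'|\sigma'|$ everywhere. Then $\sigma'$ never vanishes, by Gr\"onwall's inequality, and $1/\sigma'$ is Lipschitz. This gives $|\sigma'(z)|\ge c/(1+|z|)$, which contradicts the boundedness of $\sigma$.

Choose $\epsilon>0$ so that, on $[\zeta-2\epsilon,\zeta+2\epsilon]$, the strict inequality persists and $\sigma$ varies by at most $\min(1,c_2/(2C_\delta))$. Take $x$ and $j$ from Proposition~\ref{prop:lower} with $\mathcal I=(\zeta-\epsilon,\zeta+\epsilon)$, and let $a=a^{(l-1)}(x)$. Adding $ta/\|a\|^2$ to $w_j$ changes the output to $\psi(t)=\Phi_{x,j}(\sigma(z_j+t)-\sigma(z_j))$. For $|t|\le\epsilon$ we have $\Phi'_{x,j}\ge c_2\Gamma/2$ at the argument shown, and so
\[
|\psi''(t)|\ge\tfrac12c_2\Gamma|\sigma''(z_j+t)|-C_\delta\Gamma\sigma'(z_j+t)^2\ge\tfrac14c_2\Gamma|\sigma''(z_j+t)|\ge c\Gamma.
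\]
Since $\|a\|\ge c_2$, this gives $\|H(\theta_0;x)\|\ge c\Gamma$. The function $\psi''$ has constant sign, so the linearization error at $t=\min(\epsilon,c_2R)$ is also at least $c\Gamma$. \qed

\section{Narrow Networks Inside a Wide One}\label{sec:narrow}

In this section $m_1=\dots=m_{L-1}=m$. We describe the functions of the parameters that occur as the input varies.

\paragraph{Setup.} A \emph{diagram} consists of a set $S$ of neurons containing $o$, numbers $(\zeta_i)_{i\in S}$, and weights $\gamma_{ij}$. The weight $\gamma_{ij}$ is zero unless $i,j\in S$ and $i$ lies \emph{at least two layers} above $j$. Pairs with $\gamma_{ij}\ne0$ are called edges. An input $x$ \emph{realizes the diagram up to $\eta$} if
\[
|z_i(x)-\zeta_i|\le\eta\quad\text{and}\quad|J_{ij}(x)-\gamma_{ij}|\le\eta\qquad\text{for all $i\in S$ and all hidden neurons $j$}.
\]
Note that this also constrains the neurons $j$ outside $S$.

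Let $\rho_\zeta(y)=\sigma(\zeta+y)-\sigma(\zeta)-\sigma'(\zeta)y$ be the non-linear part of $\sigma$ at $\zeta$. A diagram defines a narrow network $F$ with one parameter $t_i$ per neuron:
\[
\hat y_i=t_i+\sum_{j\in S}\gamma_{ij}\rho_{\zeta_j}(\hat y_j)\quad(i\in S),\qquad F(t)=\zeta_o+\hat y_o.
\]
Since every edge skips a layer, a path to the output contains at most $\lfloor(L-1)/2\rfloor$ hidden neurons.

\begin{thm}[What replaces linearity]\label{thm:narrow}
There are $0<c_0\le1\le C_0$ and $C$ such that the following hold together with probability at least $1-C/m$.
\begin{enumerate}
\item[(i)] For every $\eta\ge C\sqrt{\log m/m}$, every $x\in\cX$ realizes up to $\eta$ a diagram with at most $C_0/\eta^2$ edges and $\sum\gamma_{ij}^2\le C_0$.
\item[(ii)] Suppose $d\ge\kappa m$. Every diagram with at most $m^{1/4}$ neurons and edges, with $|\zeta_i|\le m^{1/4}$ and with $\sum\gamma_{ij}^2\le c_0^2$, is realized up to $Cm^{-1/6}$ by some $x\in\cX$.
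\item[(iii)] If $x$ realizes up to $\eta$ a diagram with $\sum\gamma_{ij}^2\le C_0$, then
\[
\sup_{\|u\|\le R}\big|f(\theta_0+u;x)-F(t(u))\big|\le C(\eta+m^{-1/2}),\qquad t_i(u)=\ip{\nabla z_i(\theta_0;x)}u.
\]
\end{enumerate}
\end{thm}

\begin{proof}
We may assume that $m$ is large. Put $\bar W^{(k)}=W_0^{(k)}/\sqrt m$ and $\Sigma^{(k)}=\operatorname{diag}\sigma'(z^{(k)})$. Let $\cW$ be the event that, for $2\le k\le L$, we have $\|\bar W^{(k)}\|\le3$ and all entries of $\bar W^{(k)}$ are at most $3\sqrt{\log m/m}$ in absolute value. It has probability at least $1-C/m$. The couplings between adjacent layers are exactly these entries.

\emph{(i)} We first show that, for all $x$, any $\lceil m/\log m\rceil$ entries of $J(x)$ have sum of squares at most $C_0$. It suffices to treat the block of $J$ between two layers $k>l$, which equals
\[
\bar W^{(k)}\Sigma^{(k-1)}\bar W^{(k-1)}\cdots\Sigma^{(l+1)}\bar W^{(l+1)}.
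\]
The sum of squares over a given set of entries is convex in each $\Sigma$ separately. It is therefore at most its maximum over the at most $2^{Lm}$ choices of diagonal entries $\pm\|\sigma'\|_\infty$.

Fix such a choice and a set of entries. Condition on $\bar W^{(2)},\dots,\bar W^{(k-1)}$, assuming their norms are at most $3$. The selected entries form a centered Gaussian vector of dimension at most $m$, whose covariance has norm at most $C/m$. Their sum of squares exceeds $b$ with probability at most $2^{m/2}e^{-cbm}$. There are at most $e^{Cm}$ choices and sets, so a union bound with a large constant $b$ proves the claim.

For $\eta\ge C\sqrt{\log m/m}$ with $C$ large, it follows that fewer than $\lceil m/\log m\rceil$ couplings have absolute value at least $\eta$. Their squares thus sum to at most $C_0$, and there are at most $C_0/\eta^2$ of them. On $\cW$ none of them joins adjacent layers. Take them as the weights $\gamma_{ij}$, let $S$ consist of their endpoints and $o$, and put $\zeta_i=z_i(x)$.

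\emph{(ii)} Let $s=\lceil m^{1/3}\rceil$, and fix $T_0\subset T_*$ of size $4^{N_0}$ with $N_0=\lfloor cm\rfloor$. Let $\mathcal E_k$ be the event that Eq.~\eqref{eq:cond} holds at layer $k$ for all pairs in $T_0$ and all $\cN$ with $|\cN|\le3s$. It depends only on the first $k$ layers, and it does not involve the diagram. There are $e^{o(m)}$ sets $\cN$. Hence, for small $c$, all $\mathcal E_k$ hold except with exponentially small probability.

Fix a diagram and put $N_k=\lfloor(N_{k-1}-1)/2\rfloor$, so that all $N_k$ are of order $m$. We select sets $T_0\supset T_1\supset\dots\supset T_L$, where $T_k$ has size $4^{N_k}$ and is determined by the first $k$ layers. Condition on the first $k-1$ layers and assume $\mathcal E_{k-1}$. For $x\in T_{k-1}$ let $X_x$ have the coordinates
\[
z_i(x)=\ip{w_i}{a^{(k-1)}(x)},\qquad\sqrt m\,J_{ij}(x)=\ip{w_i}{p_j^{(k-1)}(x)}.
\]
Here $i$ runs over the neurons of $S$ in layer $k$, and $j$ over all hidden neurons in layers up to $k-2$. If there is no such $i$, we take any subset of the right size.

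The rows $w_i$ are independent, so $\mathcal E_{k-1}$ gives the covariance hypothesis of Lemma~\ref{lem:steer}. The dimension is at most $Lm^{5/4}\le N_{k-1}^2$. Let $I$ consist of the coordinates $z_i$, with targets $\zeta_i$, and of the edges into layer $k$, with targets $\sqrt m\,\gamma_{ij}$. Then $|I|\le s$. The target has squared norm at most $m^{3/4}+c_0^2m\le c_1^2N_{k-1}$ if $c_0$ is small.

Apply Remark~\ref{rem:groups} to $2^{N_{k-1}}$ groups. Except with probability $4e^{-s}$, we obtain a set $T_k$ on which $|z_i-\zeta_i|$ and $|J_{ij}-\gamma_{ij}|$ are at most $Cm^{-1/6}$ for all these $i$ and $j$. The event $\cW$ handles $j$ in layer $k-1$. So every $x\in T_L$ realizes the diagram.

To treat all diagrams at once, round the $\zeta_i$ and $\gamma_{ij}$ toward zero to multiples of $1/m$. This leaves at most $\exp(Cm^{1/4}\log m)$ diagrams. For each of them, the probability that all $\mathcal E_k$ hold and the selection fails is at most $4Le^{-m^{1/3}}$. A union bound finishes the argument.

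\emph{(iii)} Work on $\cW$. Let $u=(U^{(k)})_k$, and put $y_i=z_i(\theta_0+u)-z_i(\theta_0)$ and $\rho_j=\rho_{z_j}(y_j)$ for all neurons. Since $\sigma$ is bounded and Lipschitz, induction over the layers gives $\|y\|\le C$. We have $y^{(1)}=t^{(1)}=U^{(1)}a^{(0)}$ and, for $k\ge2$,
\begin{align}
t^{(k)}&=U^{(k)}a^{(k-1)}+\bar W^{(k)}\Sigma^{(k-1)}t^{(k-1)},\label{eq:t}\\
y^{(k)}&=U^{(k)}a^{(k-1)}+\big(\bar W^{(k)}+m^{-1/2}U^{(k)}\big)\big(\Sigma^{(k-1)}y^{(k-1)}+\rho^{(k-1)}\big).\nonumber
\end{align}
As $|\rho_\zeta(y)|\le Cy^2$, we have $\sum_j|\rho_j|\le C$. Unrolling the recursions gives $\|t\|\le C$ and
\[
y_i=t_i+\sum_jJ_{ij}\rho_j+O(m^{-1/2}).
\]
Another induction over the layers, using $\sum\gamma_{ij}^2\le C_0$, gives $\|\hat y\|\le C$. Both partial derivatives of $\rho_\zeta(y)$ are bounded by $C|y|$. Hence, for $i\in S$,
\[
|y_i-\hat y_i|\le Cm^{-1/2}+\eta\sum_j|\rho_j|+C\sum_{j\in S}|\gamma_{ij}|\big(|y_j|+|\hat y_j|\big)\big(\eta+|y_j-\hat y_j|\big).
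\]
By Cauchy--Schwarz, $\sum_j|\gamma_{ij}|(|y_j|+|\hat y_j|)\le C$. A last induction over the layers gives $|y_i-\hat y_i|\le C(\eta+m^{-1/2})$, and we take $i=o$.
\end{proof}

\begin{remark}
The $t_i$ can be varied freely. The inputs constructed in (ii) have $\|a^{(k)}\|\ge c$ for all $k<L$. So Eq.~\eqref{eq:t} can be solved for $u$, with $\|u\|\le C\|t\|$, for any prescribed $t$.
\end{remark}

A diagram with a single edge answers the first question of the introduction. For \emph{every} neuron $j$ in layers $1,\dots,L-2$, there is an input at which $\partial f/\partial\alpha_j=c_0+o(1)$, while the derivative with respect to every other hidden neuron is $O(m^{-1/6})$. Such an input also affects training, as we show in Appendix~\ref{app:ntk}.

\begin{corollary}[The NTK need not stay constant]\label{cor:ntk}
Let $L\ge3$ and $d\ge\kappa m$. With probability at least $1-C/m$ there is $x\in\cX$ such that gradient flow on $\frac12(f(\theta;x)-1)^2$, started at $\theta_0$, changes the tangent kernel $\|\nabla f(\theta;x)\|^2$ by at least $c$ before time $1$.
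\end{corollary}

\section{Conclusion and Future Directions}

In a deep network, whether a sub-model is weak depends on the input. All neurons stay weak on all inputs, and the network is linear on all of them, when the widths are separated as in Eq.~\eqref{eq:gamma}. Without this separation linearity fails on some inputs, however wide the layers are. At equal widths, the input then selects a narrow network of about half the depth.

The inputs we construct depend on the weights, so there is no conflict with results for data fixed in advance. Our construction searches exponentially many candidates, and we leave open whether an efficient algorithm finds such inputs. We also leave open the gap between $c_0^2$ and $C_0$ in Theorem~\ref{thm:narrow}, the dependence on depth, and the case of unbounded activations.

\appendix

\section{Proof of Lemma~\ref{lem:width}}\label{app:width}

We use two standard facts. First, if $\varphi:\R^m\to[0,\infty)$ is convex and $1$-Lipschitz and $r\ge r(T)$, then
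\begin{equation}\label{eq:sf}
\sup_{t\in T}\varphi(Wt)\preceq\E\varphi(\sqrt2\,rg)+\omega(T)+r.
\end{equation}
Indeed, write $\varphi(y)=\sup_u(\ip uy-\varphi^*(u))$, where $u$ ranges over a subset of the unit ball. The process $\ip u{Wt}-\varphi^*(u)$ has the same means as $\sqrt2\,r\ip ug+\sqrt2\ip t{g'}-\varphi^*(u)$, with $g'$ an independent standard Gaussian vector, and its increments have no larger variances. By the Sudakov--Fernique inequality \citep[Theorem~2.2.3]{adler}, its expected supremum is no larger. The supremum is $r$-Lipschitz in $W$, so Gaussian concentration gives Eq.~\eqref{eq:sf}. The choices $\varphi(y)=\|y\|_q$ and $\varphi(y)=\|h\odot y\|/\|h\|_\infty$ give Eq.~\eqref{eq:chevet}.

Second, we use Talagrand's comparison theorem \citep[Theorems~8.5.5 and~8.6.1]{vershynin}. If a continuous process on $T\subset\R^n$ satisfies $\Pr(|Z_t-Z_{t'}|>u\|t-t'\|)\le4e^{-u^2/2}$ for all $t,t'$ and $u\ge1$, then $\sup_{t,t'}|Z_t-Z_{t'}|\preceq\omega(T)$.

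By scaling we may assume $\tau=1$, so that $r(P)\le1$ and $\omega(P)\le\sqrt n$. By Jensen's inequality it suffices to bound the moments of $\sup_{y\in Y_k}|\ip gy|$ jointly in $g$ and $W$.

If $n>m$, then $\sup_p\|Wp\|\preceq\sqrt n$. For $k=0,1,2$, the quantity $|\ip gy|$ is at most $C\|g\|_1$, $C\|g\|\|Wp\|$ and $C\|g\|_\infty\|Wp\|^2$ respectively, which proves the lemma. Assume now that $n\le m$. We split vectors into a spread part and a peaky part, as in the study of product processes by \citet{mendelson}.

\paragraph{Truncation.} Let $\chi$ clip a number to $[-K,K]$, where $K=2\sqrt{\log(em/n)}$. Put $\chi_p=\chi(Wp)$ and $\pi_p=Wp-\chi_p$. We have $m\,\E(\sqrt2|g_1|-K)_+^2\le Cme^{-K^2/4}\le Cn$. Eq.~\eqref{eq:sf}, applied to the distance from $[-K,K]^m$, thus gives $\sup_p\|\pi_p\|\preceq\sqrt n$.

Next let $\mathcal B$ be an $\ell_{16}$-ball of radius $Cm^{1/16}$ that contains $\sqrt2g$ with probability at least $1/2$. Gaussian concentration gives $\E\operatorname{dist}(\sqrt2g,\mathcal B)\le C$, so $\sup_p\operatorname{dist}(Wp,\mathcal B)\preceq\sqrt n$ by Eq.~\eqref{eq:sf}. Since $|\chi(y+y')|\le|y|+\min(|y'|,K)$ and $K^{14}n\le Cm$,
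\[
\sup_p\|\chi_p\|_{16}\le Cm^{1/16}+\Big(K^{14}\sup_p\operatorname{dist}(Wp,\mathcal B)^2\Big)^{1/16}\preceq m^{1/16}.
\]
Put $h_p=|g|\odot(1+\chi_p^2)$ and $M=m^{-1/4}\sup_p\|h_p\|_4$. By H\"older's inequality, $M\preceq1$ and $\|h_p\|\le M\sqrt m$.

Replacing $Wp$ by $\chi_p$ changes $\ip gy$ by at most $C\|h_p\|\|\pi_p\|$ for $k=1$, and by at most $C\|h_p\|\|\pi_p\|+C\|g\|_\infty\|\pi_p\|^2$ for $k=2$. Setting $v=0$ afterwards changes it by at most $Cb\|h_p\|$. The suprema of these errors are within the claimed bounds. It remains to prove that $\sup|Z_{a,p}|\preceq\sqrt{mn}$ for
\[
Z_{a,p}=\sum_i\varepsilon_i\,|g_i|\,\phi\big((Wa)_i\big)(\chi_p)_i^k,
\]
where the signs $\varepsilon_i$ of $g$ are independent of $(|g|,W)$, and hence of $M$.

\paragraph{Chaining.} Fix $(a,p)$ and $(a',p')$ at Euclidean distance $\Delta$. The coefficients of the signs in $Z_{a,p}-Z_{a',p'}$ are bounded entrywise by
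\[
C\big(|W(a-a')|+|W(p-p')|\big)\odot(h_p+h_{p'}).
\]
Let $u\ge1$. By Gaussian concentration, with probability at least $1-2e^{-u^2/2}$, each of $W(a-a')$ and $W(p-p')$ is the sum of a vector of $\ell_4$-norm at most $Cm^{1/4}\Delta$ and a vector of $\ell_2$-norm at most $u\Delta$. By H\"older's inequality, the coefficient vector is then the sum of a vector of $\ell_2$-norm at most $CM\sqrt m\,\Delta$ and a vector of $\ell_1$-norm at most $CuM\sqrt m\,\Delta$. Hoeffding's inequality for the first part gives
\[
\Pr\big(|Z_{a,p}-Z_{a',p'}|>CuM\sqrt m\,\Delta\big)\le4e^{-u^2/2}.
\]
Talagrand's theorem, applied to $Z/(CM\sqrt m)$, shows that the oscillation of $Z$ is $\preceq\sqrt m\,\omega(A\times P)\le2\sqrt{mn}$. At a single point, $|Z_{a,p}|\preceq\sqrt m$ by Hoeffding's inequality. \qed

\section{Proof of Lemma~\ref{lem:cond}}\label{app:cond}

We use the small-ball method \citep{km}, and may assume that $m$ is large. Let $M$ be the matrix whose columns are the vectors displayed in the lemma. The given list spans a space of dimension at most $m$. On that space $W$ has norm at most $3\sqrt m$, except with probability $e^{-m/2}$, and then $\|M\|\le C$.

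Fix a unit vector $\nu$, with entries $\nu_0,\nu_0'$ for the first two columns and $\nu_j,\nu_j'$ for the others. The entries of $\sqrt m\,M\nu$ are independent copies of
\[
Z=\nu_0\sigma(z)+\nu_0'\sigma(z')+\sum_{j\in\cN_1\cup\cN_2}\big(\nu_j\sigma'(z)\ip g{p_j}+\nu_j'\sigma'(z')\ip g{p_j'}\big),
\]
where $z=\ip ga$ and $z'=\ip g{a'}$. The upper bound on the Gram matrix gives $\E Z^4\le C$.

Fix an interval on which neither $\sigma$ nor $\sigma'$ is constant. The density of $(z,z')$ is bounded below on its square. Comparing with independent uniform variables, we get
\begin{equation}\label{eq:var}
\E\big(b\phi(z)+b'\phi(z')\big)^2\ge c(b^2+b'^2)\qquad\text{for }\phi\in\{\sigma,\sigma'\}\text{ and }b,b'\in\R.
\end{equation}
A Schur complement of the Gram matrix has eigenvalues at least $\lambda$. Therefore
\[
\operatorname{Var}(Z\mid z,z')\ge\lambda\sum_{j\in\cN_1}\big(\nu_j^2\sigma'(z)^2+\nu_j'^2\sigma'(z')^2\big)+\lambda\sum_{j\in\cN_2}\big(\nu_j\sigma'(z)+\nu_j'\sigma'(z')\big)^2.
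\]
Put $\vartheta=(1-\nu_0^2-\nu_0'^2)^{1/2}$. Eq.~\eqref{eq:var} for $\sigma'$ gives $(\E Z^2)^{1/2}\ge c\vartheta$. Eq.~\eqref{eq:var} for $\sigma$ and the triangle inequality give $(\E Z^2)^{1/2}\ge c\sqrt{1-\vartheta^2}-C\vartheta$. Hence $\E Z^2\ge c$, and the Paley--Zygmund inequality yields $\Pr(|Z|\ge c)\ge c$.

Let $M'$ be $M$ without the rows in $\cN_3$. It has at least $m/2$ rows, so Chernoff's bound gives $\|M'\nu\|\ge c$ except with probability $e^{-cm}$. None of the constants so far depends on the length of the list. Take a union bound over a net of the unit sphere with a small constant mesh. The net has at most $C^{2+2|\cN_1|+2|\cN_2|}$ points, which is affordable when $|\cN_1|+|\cN_2|$ is a small enough multiple of $m$. Together with $\|M\|\le C$, this gives $\|M'\nu\|\ge c\|\nu\|$ for all $\nu$.

Finally, for $v$ supported in $\cN_3$,
\[
\|M\nu+v\|\ge\max\big(c\|\nu\|,\ \|v\|-C\|\nu\|\big)\ge c'\|(\nu,v)\|,
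\]
and $\|M\nu+v\|\le C\|(\nu,v)\|$. For the version without $a'$ and the $p_j'$, delete the corresponding terms throughout. \qed

\section{Proof of Corollary~\ref{cor:ntk}}\label{app:ntk}

Since $\sigma'^2$ is not constant, there is $\zeta$ with $\sigma'(\zeta)\sigma''(\zeta)\ne0$. Take a neuron $j$ in the first layer and the diagram $S=\{j,o\}$, $\zeta_j=\zeta$, $\zeta_o=0$, $\gamma_{oj}=c_0$. Let $x\in T_*$ be the input constructed in Theorem~\ref{thm:narrow}(ii). Put $\mathbf n=\nabla z_j$, so that $\sqrt\kappa\le\|\mathbf n\|\le1$. By part (iii) with $R=2$,
\[
f(\theta_0+u;x)=\ip{\nabla f(\theta_0;x)}u+c_0\rho_\zeta(\ip{\mathbf n}u)+O(m^{-1/6})\qquad(\|u\|\le2).
\]
On $\cW$, Eqs.~\eqref{eq:z} and \eqref{eq:a} give $\|\dot z^{(k)}\|,\|\ddot z^{(k)}\|\le C$ on this ball, by induction on $k$. Thus $f$ has bounded gradient and Hessian there, and so does the error term. Finite differences with step $m^{-1/12}$ show that the error term has gradient $O(m^{-1/12})$ for $\|u\|\le1$.

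Moving along $\mathbf n$ changes only $w_j$, so
\[
\ip{\nabla f(\theta_0;x)}{\mathbf n}=\|\mathbf n\|^2\sigma'(z_j)J_{oj}=\|\mathbf n\|^2c_0\sigma'(\zeta)+o(1).
\]
Let $\mathbf v$ be the component of $\nabla f(\theta_0;x)$ orthogonal to $\mathbf n$, and put $t=\ip{\mathbf n}u$. Uniformly for $\|u\|\le1$,
\[
\nabla f=\mathbf v+c_0\sigma'(\zeta+t)\mathbf n+o(1),\qquad
\|\nabla f\|^2=\|\mathbf v\|^2+c_0^2\|\mathbf n\|^2\sigma'(\zeta+t)^2+o(1).
\]
Under gradient flow, $u$ has velocity $(1-f)\nabla f$, and initially $f=o(1)$. During a short enough constant time we therefore have $\|u\|\le1$ and $1-f\ge1/2$, and $\zeta+t$ stays in an interval on which $|\sigma'\sigma''|\ge c$. In that time $t$ moves monotonically with speed at least $c$. So $\sigma'(\zeta+t)^2$, and with it the tangent kernel, changes by at least a positive constant. \qed

\end{document}
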